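# Hölder exponents of proximal mappings under renorming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngai & Théra (2007) obtained $1/p$-Hölder proximal mappings for $\varphi$-regular functions, $\varphi(\tau)=\tau^p$, when the norm is smooth and uniformly convex of power type $p$. We bound what can be gained by changing the norm. Let $p(X)$ and $q(X)$ be the best power types of convexity and of smoothness among the equivalent norms of an infinite dimensional Banach space $X$. For every equivalent norm there is a convex Lipschitz function whose proximal mappings are not locally $\alpha$-Hölder for any $\alpha\in(q(X)/p(X),1]$. If $X$ is separable, one prox-regular function has this property for all strictly convex equivalent norms at once. In a superreflexive space the bound is optimal if and only if both power types can be approached by the same norms, as happens in superreflexive lattices. The exponent $1/p$ itself is already optimal for a norm on $\mathbb R^3$.

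**Keywords:** $\varphi$-regularity, Moreau envelope, proximal mapping, metric projection, Hölder continuity, renorming, martingale.

## 1. Introduction and preliminaries

In a Hilbert space, the proximal mapping of a convex function is nonexpansive. In other spaces its regularity depends on the norm. Ngai & Théra (2007) proved that the proximal mappings of $\varphi$-regular functions are locally single-valued and continuous when $\varphi$ is controlled by the modulus of convexity. Their paper ends with the Hölder exponent $1/p$, for $\varphi(\tau)=\tau^p$ and a smooth norm of convexity power $p$. Since $\varphi$-regularity does not depend on the choice of an equivalent norm, one may try to improve this exponent by renorming.

For a fixed norm, much is known. If the norm also has smoothness power $q$, metric projections onto convex sets are locally $q/p$-Hölder away from infinity; see Björnestål (1979), Alber (1996) and Chapter 2 of Benyamini & Lindenstrauss (2000). Related estimates are due to Bernard, Thibault & Zlateva (2006) for prox-regular sets and to Bačák & Kohlenbach (2018) for convex functions. Ivanov (2015) gave exact bounds for normal cones in terms of the two moduli.

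In the other direction, Lipschitz metric projections onto all closed subspaces force the space to be isomorphic to a Hilbert space, by Lindenstrauss (1964) and Lindenstrauss & Tzafriri (1971). A quotient of two power types also governs the extension of Hölder maps between $L^p$ spaces (Naor, 2001). We know of no earlier result showing that $q/p$ limits proximal mappings in every space and every equivalent norm.

Our aim is to prove such a result, through a converse of Björnestål's estimate. Suppose that the metric projections onto the *lines* of an infinite dimensional space $X$ are uniformly $\alpha$-Hölder. We construct one equivalent norm whose convexity power is arbitrarily close to $q(X)/\alpha$ and whose smoothness power is arbitrarily close to $\alpha p(X)$. In particular $\alpha\le q(X)/p(X)$. For example, the best exponent over all renormings of $\ell^p\oplus\ell^q$, $1<q\le2\le p<\infty$, is $q/p$. This is the product of the best exponents of the two summands.

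Section 2 turns Hölder continuity of projections into a comparison between second differences of the norm. Section 3 averages this comparison along martingales and proves the renorming theorem. Section 4 contains the consequences for $\varphi$-regular functions. We first fix the notation.

Let $X$ be a real Banach space with closed unit ball $B_X$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with Fréchet subdifferential $\partial^Ff$. Following Ngai & Théra (2007), $f$ is *$\varphi$-regular* at $\bar x$ with respect to $\bar x^*\in\partial^Ff(\bar x)$ if, for some $\kappa>0$,
$$\langle x^*,y-x\rangle\le f(y)-f(x)+\varphi(\kappa\|y-x\|)\tag{1}$$
whenever $x^*\in\partial^Ff(x)$ and $(x,f(x),x^*,y)$ is close enough to $(\bar x,f(\bar x),\bar x^*,\bar x)$. The case $\varphi(\tau)=\tau^2$ is prox-regularity. For $s>1$ and $t>0$, put
$$P_t(w):=\operatorname*{argmin}_{x\in X}\Big\{f(x)-\langle\bar x^*,x\rangle+\frac ts\|x-w\|^s\Big\}.$$
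We call $P_t$ *$\alpha$-Hölder* on $U$ if $\|x-x'\|\le C\|w-w'\|^\alpha$ for all $w,w'\in U$, $x\in P_t(w)$ and $x'\in P_t(w')$. The letters $c,C$ denote positive constants which may change from line to line.

A norm is *$p$-uniformly convex* if its modulus of convexity is at least $c\varepsilon^p$. It is *$q$-uniformly smooth* if its modulus of smoothness is at most $C\tau^q$ on $(0,1]$, which is automatic for $q\le1$. Let $p(X)$ be the infimum of such $p$, and $q(X)$ the supremum of such $q$, over all equivalent norms. We set $q(X)/p(X)=0$ if $p(X)=\infty$.

If $\dim X\ge2$, then $1\le q(X)\le2\le p(X)$. Each of the conditions $p(X)<\infty$ and $q(X)>1$ is equivalent to superreflexivity (Enflo, 1972; Pisier, 1975). Both properties of norms are preserved by $\ell^2$-sums of two spaces (Figiel, 1976). Hence a closed hyperplane of an infinite dimensional space has the same indices as the space.

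For a convex function $G$ we write
$$\Delta G(y,h):=G(y+h)+G(y-h)-2G(y),$$
$$a_G(y,\delta):=\sup_{\|h\|\le\delta}\Delta G(y,h),\qquad b_G(y,\varepsilon):=\inf_{\|h\|=\varepsilon}\Delta G(y,h).$$
Note that $\Delta G(y,\lambda h)\ge\lambda\Delta G(y,h)$ for $\lambda\ge1$. The following passage from functions to norms is standard.

**Proposition 1** *Let $G$ be even, convex and Lipschitz on $2RB_X$, with $G(0)=0$. Suppose that $K:=\{G\le a\}\subset RB_X$ for some $a>0$. Then the gauge $|\cdot|$ of $K$ is an equivalent norm. It is $p$-uniformly convex if $\Delta G(y,h)\ge c\|h\|^p$ for all $y,h\in RB_X$. It is $q$-uniformly smooth if $\Delta G(y,h)\le C\|h\|^q$ for all $y,h\in RB_X$.*

*Proof.* The set $K$ is a bounded symmetric convex body, and $G=a$ on its boundary. By the Lipschitz property and convexity,
$$|G(y)-a|\le C\big||y|-1\big|,\qquad G(y)-a\ge a(|y|-1)\ \text{ if }|y|\ge1.\tag{2}$$
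If $|y\pm h|=1$, then $\Delta G(y,h)=2(a-G(y))\le C(1-|y|)$. This proves the first claim.

For the second, let $|x|=1$, $\xi\in\partial G(x)$ and $\nu:=\xi/\langle\xi,x\rangle$, a norming functional of $x$. For small $e\in\ker\nu$ we have $G(x\pm e)\ge a$, so (2) gives $|x+e|\le1+\Delta G(x,e)/a$. Any small $h$ satisfies $x+h=(1+\langle\nu,h\rangle)(x+e)$ with $e\in\ker\nu$ and $\|e\|\le C\|h\|$. Thus $|x+h|\le1+\langle\nu,h\rangle+C\|h\|^q$. Add the inequalities for $h$ and $-h$. ■

## 2. Hölder projections and second differences of the norm

We work with a weak form of Hölder continuity, which involves only lines.

**Definition 1** *Let $0<\alpha\le1$. The norm of $X$ has property $(P_\alpha)$ if there is $C_0\ge1$ such that*
$$\|x\|\le C_0\|w-z\|^\alpha$$
*whenever $L$ is a line through $0$, $\|z\|=d(z,L)=1$, $\|w-z\|\le1$, and $x$ is a nearest point of $L$ to $w$.*

The next proposition is Björnestål's estimate, in a form that also applies to nonconvex functions. Let $J_s$ be the derivative of $\|\cdot\|^s/s$.

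**Proposition 2** *Let the norm be $p$-uniformly convex and $q$-uniformly smooth, with $1<q\le2\le p$, and let $s>1$. For $z,z',v\in X$ with $m:=\max\{\|z\|,\|z'\|\}>0$,*
$$c\|z-z'\|^p\le Cm^{p-q}\|v\|^q+m^{p-s}\langle J_sz-J_sz',z-z'-v\rangle.\tag{3}$$
*In particular, the norm has property $(P_{q/p})$.*

*Proof.* Put $E:=\langle J_sz-J_sz',z-z'\rangle$. By Theorem 1 of Xu & Roach (1991), $E\ge cm^s\delta_X(\|z-z'\|/2m)$, where $\delta_X$ is the modulus of convexity. The same theorem applies in $X^*$, which is $q^*$-uniformly convex with $q^*=q/(q-1)$. Hence
$$E\ge cm^{s-p}\|z-z'\|^p,\qquad E\ge cm^s\big(\|J_sz-J_sz'\|/m^{s-1}\big)^{q^*}.$$
The second bound and Young's inequality give $\langle J_sz-J_sz',v\rangle\le E/2+Cm^{s-q}\|v\|^q$. Together with the first bound, this yields (3).

In the situation of Definition 1, take $z'=w-x$ and $v=z-w$. Then $z-z'-v=x$, and both $J_sz$ and $J_sz'$ vanish on $L$. So $\|z-z'\|\le C\|v\|^{q/p}$, and the same bound holds for $\|x\|$. ■

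We now turn to necessary conditions, with no smoothness or convexity assumption on the norm. Given $z\ne0$ and a norming functional $\nu$ of $z$, put
$$D(h):=\|z+h\|-\|z\|-\langle\nu,h\rangle.$$
This function is convex and nonnegative, and $D(0)=0$.

**Proposition 3** *Assume $(P_\alpha)$, and let $\|z\|=1$. If $e,e'\in\ker\nu$ satisfy $0<\|e\|\le1$ and $\|e'\|\le(\|e\|/4C_0)^{1/\alpha}$, then*
$$D(e'/4)\le\max\{D(e),D(-e)\}.$$

*Proof.* Denote the maximum by $\tau$. Put $v:=e+e'$ and $L:=\mathbb Rv$. Then $\|v\|\ge\|e\|/2$, and $d(z,L)=1$ because $\nu$ vanishes on $L$.

Let $-\sigma v$ be a nearest point of $L$ to $z+e'$. Property $(P_\alpha)$ gives $|\sigma|\|v\|\le\|e\|/4$, so $|\sigma|\le1/2$. Comparing this nearest point with $v\in L$, we obtain
$$D\big((1+\sigma)e'+\sigma e\big)\le D(-e)\le\tau.$$
Also $D(-\sigma e)\le\tau$. By convexity, $D((1+\sigma)e'/2)\le\tau$. Since $(1+\sigma)/2\ge1/4$, the result follows. ■

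Restricting the norm to an affine hyperplane removes the tangency condition. The resulting inequality is a Hölder analogue of the "round sections" condition of Kovalev & Maldonado (2005).

**Corollary 1** *Assume $(P_\alpha)$. Let $\|u\|=\|u^*\|=\langle u^*,u\rangle=1$, let $Y:=\ker u^*$, and put $F(y):=\|u+y\|$ for $y\in Y$. There is $c_0>0$ such that*
$$a_F(y,c_0\varepsilon^{1/\alpha})\le b_F(y,\varepsilon)\quad\text{for all }y\in50B_Y,\ 0<\varepsilon\le1/2.\tag{4}$$

*Proof.* Put $z:=u+y$, so that $1\le\|z\|\le51$, and define $\nu$ and $D$ as above. For $h\in Y$ we have $\Delta F(y,h)=D(h)+D(-h)$.

If $\|h\|\le1/2$, put $\kappa:=\langle\nu,h\rangle/\|z\|$ and $e:=h-\kappa z\in\ker\nu$. Then $|\kappa|\le1/2$, and $|\kappa|=|\langle u^*,e\rangle|\le\|e\|$. Therefore $\|h\|/52\le\|e\|\le2\|h\|$.

By homogeneity of the norm, $D(\pm h)=(1\pm\kappa)D(\pm e/(1\pm\kappa))$. Since $\lambda\mapsto\lambda D(e/\lambda)$ is nonincreasing,
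$$2D(\pm e/2)\le D(\pm h)\le\tfrac12D(\pm2e).$$

Now let $h,h'\in Y$ with $\|h\|=\varepsilon$ and $\|h'\|\le c_0\varepsilon^{1/\alpha}$, and let $e,e'$ be the associated vectors. If $c_0$ is small enough, depending only on $C_0$ and $\alpha$, then Proposition 3 applies after division by $\|z\|$. It gives $D(\pm2e')\le\max\{D(e/2),D(-e/2)\}$. Hence $\Delta F(y,h')\le\Delta F(y,h)$. ■

## 3. Simultaneous renormings

Inequality (4) is linear in $F$ in the relevant sense: it can be averaged over $y$. We need one averaging which makes $b_F$ small and another which makes $a_F$ large, both at every small scale. The next two lemmas provide them. They are variants of the submultiplicativity and renorming arguments of Pisier (1975), and we prove them in the form needed here.

Throughout, $Y$ is an infinite dimensional Banach space. Martingales $(M_i)_{i\le n}$ are defined on finite probability spaces, and $d_i:=M_i-M_{i-1}$ are their steps. A martingale is *dyadic* if $d_i=\epsilon_iv_i(\epsilon_1,\dots,\epsilon_{i-1})$ with independent uniform signs $\epsilon_i$. In that case $\|d_i\|$ is predictable.

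To *cut $M$ at level $\varepsilon$*, put $T_0=0$. Let $T_{j+1}$ be the first $i>T_j$ with $\|M_i-M_{T_j}\|\ge\varepsilon$, or $n$ if there is none. The intervals $(T_j,T_{j+1}]$ are the *blocks*. A block is *complete* if its increment has norm at least $\varepsilon$. Only the last nonempty block can be incomplete. The sampled sequence $(M_{T_j})_j$ is a martingale with final value $M_n$.

**Lemma 1** *Let $0<r<p(Y)$. For every sufficiently small $\varepsilon>0$ there is a finitely valued random vector $Z$ in $B_Y$ such that*
$$\mathbb E\,b_G(Z,\varepsilon)\le\varepsilon^r$$
*for every convex $1$-Lipschitz function $G$ on $Y$.*

*Proof.* Let $W(\varepsilon)$ be the supremum, over martingales with values in $B_Y$, of the expected number of steps of norm at least $\varepsilon$. Let $V(\varepsilon)$ be the same supremum over dyadic martingales. Then $V(2)=0$.

*Step 1.* We claim that
$$V(3\varepsilon\tau)+1\le(W(\varepsilon)+2)(V(\tau)+1).\tag{5}$$
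Cut a dyadic martingale in $B_Y$ at level $\varepsilon$. The sampled martingale shows that the expected number of nonempty blocks is at most $W(\varepsilon)+1$.

A step of norm at least $2\varepsilon$ must be the last of its block, and by predictability we can stop just before it. Conditionally on the past at time $T_j$, what remains of the block is a dyadic martingale staying within $3\varepsilon$ of $M_{T_j}$. So the conditional expected number of steps of norm at least $3\varepsilon\tau$ in a block is at most $V(\tau)+1$. This gives (5).

*Step 2.* We claim that $W(4\varepsilon)>4\varepsilon^{-r}$ for all small $\varepsilon$. Fix $r<r'<r''<p(Y)$. If the claim fails, there is $\varepsilon<1/12$ with $W(4\varepsilon)+2\le(12\varepsilon)^{-r'}$. Iterating (5) gives $V(\tau)\le C\tau^{-r'}$ on $(0,1]$.

Hence $\sum_i\mathbb E\|d_i\|^{r''}$ is uniformly bounded over dyadic martingales in $B_Y$. Let $-H(y)$ be the supremum of this sum over those which start at $y$. Then $H$ is even and bounded on $B_Y$. Joining two martingales by a first step $\pm h$ gives
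$$\Delta H(y,h)\ge2\|h\|^{r''}\quad\text{whenever }y\pm h\in B_Y.$$
Being bounded and midpoint convex, $H$ is convex and Lipschitz on $\frac12B_Y$. Proposition 1, applied to $H-H(0)$, gives $p(Y)\le r''$. This is a contradiction.

*Step 3.* Take a martingale in $B_Y$ with $\sum_i\mathbb P(\|d_i\|\ge4\varepsilon)\ge4\varepsilon^{-r}$. Let $d_i'$ be a conditionally independent copy of $d_i$ given the past. Put
$$y_i:=M_{i-1}+\tfrac12(d_i+d_i')\in B_Y,\qquad h_i:=\tfrac12(d_i-d_i'),\qquad\omega_i:=(\|h_i\|/\varepsilon-1)_+.$$
Jensen's inequality in $d_i'$ gives $\mathbb E\,\omega_i\ge\mathbb P(\|d_i\|\ge4\varepsilon)$. Jensen's inequality also gives $\mathbb EG(y_i)\ge\mathbb EG(M_{i-1})$. Therefore
$$\sum_i\mathbb E\,\omega_ib_G(y_i,\varepsilon)\le\sum_i\mathbb E\,\Delta G(y_i,h_i)\le2\,\mathbb E\big(G(M_n)-G(M_0)\big)\le4.$$
Let the law of $Z$ be proportional to $S\mapsto\sum_i\mathbb E\,\omega_i\mathbf 1_S(y_i)$. This measure has total mass at least $4\varepsilon^{-r}$, so $Z$ has the required property. ■

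**Lemma 2** *Let $r>q(Y)$. For every sufficiently small $\delta>0$ there is a finitely valued random vector $Z$ in $2B_Y$ such that*
$$\mathbb E\,a_G(Z,\delta)\ge\delta^r$$
*for every continuous convex function $G$ on $Y$ satisfying $G(y)\ge G(0)+\|y\|-1/4$ for all $y$.*

*Proof.* Here all martingales start at $0$. Call a step *active* if its conditional law given the past is not concentrated at $0$. Let $\ell(M)$ be the expected number of active steps.

*Step 1.* We claim that, for all small $\delta$, some martingale in $2B_Y$ satisfies
$$\|d_i\|\le\delta,\qquad\mathbb E\|M_n\|\ge1/2,\qquad\ell(M)\le\delta^{-r}/4.\tag{6}$$
Fix $q(Y)<r''<r'<r$. Suppose that the claim fails for some $\delta\le1$ so small that $\theta:=16\delta^r\le(\delta/2)^{r'}\le1/2$. Then every martingale in $2B_Y$ with steps bounded by $\delta$ satisfies
$$\mathbb E\|M_n\|\le1/2+8\delta^r\ell(M).$$

Take any martingale with steps bounded by $\delta$ and cut it at level $1$. Let $g$ be the number of complete blocks. Apply the last inequality conditionally to each nonempty block and add. This gives
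$$\mathbb Eg\le\tfrac12(\mathbb Eg+1)+8\delta^r\ell(M).$$
So the sampled martingale $M'$ has steps bounded by $2$, and $\ell(M')\le\mathbb Eg+1\le2+\theta\ell(M)$.

By scaling, a martingale with steps bounded by $\tau$ can thus be replaced by one with the same final value, with steps bounded by $2\tau/\delta$, and with $\ell(M')\le2+\theta\ell(M)$. If $\tau\le(\delta/2)^k$, then $k$ such replacements give steps bounded by $1$. Hence $\mathbb E\|M_n\|\le4+\theta^k\ell(M)$. It follows that
$$\mathbb E\|M_n\|\le4+C\tau^{r'}\ell(M)\quad\text{whenever all }\|d_i\|\le\tau.\tag{7}$$
For $\tau>1$, this is just the triangle inequality.

Now let $M$ be dyadic. For $k\ge1$, let $M^k$ be the martingale formed by its steps with $2^{-k}<\|d_i\|\le2^{1-k}$. Applying (7) to $k^2M^k$ gives
$$\mathbb E\|M^k_n\|\le4k^{-2}+C2^{-kr''}\ell(M^k).$$
Sum over $k$, and use the triangle inequality for the steps of norm greater than $1$. We obtain $\mathbb E\|M_n\|\le7+C_1\sum_i\mathbb E\|d_i\|^{r''}$ for some constant $C_1$. Define
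$$H(y):=\sup_{M\text{ dyadic}}\Big\{\mathbb E\|y+M_n\|-C_1\sum_i\mathbb E\|d_i\|^{r''}\Big\}.$$
This function is even, convex and $1$-Lipschitz, with $\|y\|\le H(y)\le\|y\|+7$. Joining two martingales by a first step $\pm h$ gives $\Delta H(y,h)\le2C_1\|h\|^{r''}$. Proposition 1 then gives $q(Y)\ge r''$, a contradiction.

*Step 2.* Take $M$ as in (6). For $\xi\in\partial G(y)$ we have $G(y+d)-G(y)-\langle\xi,d\rangle\le\Delta G(y,d)$. Hence
$$\tfrac14\le\mathbb EG(M_n)-G(0)\le\sum_i\mathbb E\,\mathbf 1_{\{d_i\text{ active}\}}\,a_G(M_{i-1},\delta).$$
Let $Z$ have the law $S\mapsto\ell(M)^{-1}\sum_i\mathbb P(d_i\text{ active},\ M_{i-1}\in S)$. Then $\mathbb E\,a_G(Z,\delta)\ge1/(4\ell(M))\ge\delta^r$. ■

We can now prove the main result.

**Theorem 1** *Let $X$ be an infinite dimensional Banach space whose norm has property $(P_\alpha)$. Then $X$ is superreflexive and*
$$\alpha\le q(X)/p(X).$$
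*Moreover, whenever $p_1>q(X)/\alpha$ and $q_1<\alpha p(X)$, the space $X$ has an equivalent norm which is both $p_1$-uniformly convex and $q_1$-uniformly smooth.*

*Proof.* Let $Y$, $F$ and $c_0$ be as in Corollary 1. Choose $0<r<p(Y)=p(X)$ and $r'>q(Y)=q(X)$ such that $q_1<\alpha r$ and $p_1>r'/\alpha$. Put $\varepsilon_k:=2^{-k}$ and $\delta_k:=c_0\varepsilon_k^{1/\alpha}$. All indices below are at least $k_0$, where $k_0\ge2$ is large enough for the two lemmas to apply.

Apply Lemma 1, at scale $k^2\varepsilon_k$, to the functions $y\mapsto k^2F(x+k^{-2}y)$. After rescaling, we obtain random vectors $U_k$ with $\|U_k\|\le k^{-2}$ and
$$\mathbb E\,b_F(x+U_k,\varepsilon_k)\le(k^2\varepsilon_k)^r\quad\text{for all }x\in Y.\tag{8}$$
For $\|x\|\le2$, the function $y\mapsto F(x+24y)/24$ satisfies the hypothesis of Lemma 2. We obtain random vectors $V_k$ with $\|V_k\|\le48$ and
$$\mathbb E\,a_F(x+V_k,\delta_k)\ge(\delta_k/24)^{r'}\quad\text{for all }x\in2B_Y.\tag{9}$$

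Take all these vectors independent and put $U:=\sum_kU_k$, so that $\|U\|\le1$. Define
$$G(x):=\sum_{k\ge k_0}k^{-2}\,\mathbb E\,F(x+U+V_k).$$
The function $G$ is convex and $1$-Lipschitz. If $\|x\|\le1$, all the points $x+U+V_k$ lie in $50B_Y$, where (4) holds.

Let $\|x\|\le1$ and $\|h\|\ge\varepsilon_j$. Keep only the term $k=j$, use (4), and apply (9) conditionally on $U$. This gives
$$\Delta G(x,h)\ge j^{-2}\,\mathbb E\,b_F(x+U+V_j,\varepsilon_j)\ge j^{-2}\,\mathbb E\,a_F(x+U+V_j,\delta_j)\ge j^{-2}(\delta_j/24)^{r'}.$$
Next let $\|x\|\le1$ and $\|h\|\le\delta_j$. Use (4), and apply (8) conditionally on all the vectors except $U_j$. This gives
$$\Delta G(x,h)\le\sum_kk^{-2}\,\mathbb E\,a_F(x+U+V_k,\delta_j)\le\sum_kk^{-2}\,\mathbb E\,b_F(x+U+V_k,\varepsilon_j)\le(j^2\varepsilon_j)^r.$$
Since $p_1>r'/\alpha$ and $q_1<\alpha r$, the powers of $j$ can be absorbed. Consequently,
$$c\|h\|^{p_1}\le\Delta G(x,h)\le C\|h\|^{q_1}\quad\text{for all }x,h\in B_Y.$$

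The even function $x\mapsto G(x)+G(-x)-2G(0)$ satisfies the same estimates with other constants. It is also at least $c\|x\|^{p_1}$ on $B_Y$. Proposition 1 gives the required norm on $Y$, and its $\ell^2$-sum with $\mathbb R$ gives one on $X$. Letting $p_1$ decrease to $q(X)/\alpha$, we conclude that $p(X)\le q(X)/\alpha<\infty$. ■

Let $\alpha(X)$ be the supremum of the exponents $\alpha$ for which some equivalent norm has property $(P_\alpha)$.

**Corollary 2** *Let $X$ be superreflexive and infinite dimensional. Then $\alpha(X)\le q(X)/p(X)$, and the following statements are equivalent:*

*(i) $\alpha(X)=q(X)/p(X)$;*

*(ii) for all $p_1>p(X)$ and $q_1<q(X)$, some equivalent norm is both $p_1$-uniformly convex and $q_1$-uniformly smooth.*

*Both statements hold if $X$ is a Banach lattice.*

*Proof.* The inequality follows from Theorem 1. So does (i)⇒(ii), on letting $\alpha$ increase to $q(X)/p(X)$. Proposition 2 gives (ii)⇒(i).

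The space $X$ has Rademacher type $q_2$ for every $1<q_2<q(X)$, and cotype $p_2$ for every $p_2>p(X)$. A lattice of type $q_2>1$ and cotype $p_2<\infty$ has, for all $1<q_1<q_2$ and $p_1>p_2$, an equivalent norm which is $p_1$-uniformly convex and $q_1$-uniformly smooth (Lindenstrauss & Tzafriri, 1979, Sections 1.d and 1.f). This gives (ii) for lattices. ■

**Remark 1** *We do not know whether (ii) holds in every superreflexive space. If it fails in some space, our results do not give the exact value of $\alpha(X)$ there.*

## 4. Proximal mappings of $\varphi$-regular functions

We first record the improvement of the exponent $1/p$ that a uniformly smooth norm provides. Under the hypotheses below, $P_t$ is single-valued near $\bar x$ by Theorem 5 of Ngai & Théra (2007).

**Proposition 4** *Let the norm be $p$-uniformly convex and $q$-uniformly smooth, with $1<q\le2\le p$. Let $1<s\le p$ and $\varphi(\tau)=\tau^p$. Suppose that $f$ is $\varphi$-regular at $\bar x$ with respect to $\bar x^*$, and that $f+m_0\|\cdot\|^s$ is bounded below for some $m_0>0$. Then, for every sufficiently large $t$, the mapping $P_t$ is $q/p$-Hölder on a neighborhood of $\bar x$.*

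*Proof.* We may assume that $\bar x=0$, $\bar x^*=0$ and $f(0)=0$. By (1) and the growth condition, $f\ge-A\|\cdot\|^s$ on $X$ for some $A>0$. Let $t\ge2^ssA$.

If $x\in P_t(w)$, comparison with $0$ gives $f(x)+\frac ts\|x-w\|^s\le\frac ts\|w\|^s$. Hence $\|x-w\|\le3\|w\|$. As $w\to0$, the quantities $x$, $f(x)$ and $tJ_s(w-x)\in\partial^Ff(x)$ therefore tend to $0$.

Let $x\in P_t(w)$ and $x'\in P_t(w')$ with $w,w'$ near $0$. Put $z=w-x$ and $z'=w'-x'$. Adding two instances of (1), we obtain
$$t\langle J_sz-J_sz',x-x'\rangle\ge-2\kappa^p\|x-x'\|^p.$$
Now use (3) with $v=w-w'$ and $m\le1$; the case $m=0$ is trivial. This gives
$$c\|z-z'\|^p\le C\|w-w'\|^q+\frac{2\kappa^p}t\|x-x'\|^p.$$
Since $x-x'=(w-w')-(z-z')$, the last term can be absorbed when $t$ is large. ■

The next theorem turns the failure of $(P_\alpha)$ into a local failure for one convex function. Convex functions are $\varphi$-regular for every $\varphi$. From now on $\bar x=0$ and $\bar x^*=0$.

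**Theorem 2** *Let $0\le\alpha_0<1$, and suppose that the norm of $X$ fails $(P_\alpha)$ for every $\alpha\in(\alpha_0,1]$. Then there is a convex Lipschitz function $f\ge0$, with $f(0)=0$, such that for all $s>1$, $t>0$ and $\alpha\in(\alpha_0,1]$, the mapping $P_t$ is not $\alpha$-Hölder on any neighborhood of $0$.*

*Proof.* Let $\alpha_k\in(\alpha_0,1]$ decrease to $\alpha_0$, and put $K_k:=16e^{k^3}$. Choose $L_k,z_k,w_k,x_k$ as in Definition 1 such that
$$\|x_k\|>K_kr_k^{\alpha_k},\qquad\text{where }r_k:=\|w_k-z_k\|.$$
Since $\|x_k\|\le2\|w_k\|\le4$, we have $r_k\le1/4$ and $r_k\to0$. The vector $z_k':=w_k-x_k$ satisfies $\big|\|z_k'\|-1\big|\le r_k$.

By the Hahn–Banach theorem, $z_k$ and $z_k'$ have norming functionals $\nu_k$ and $\nu_k'$ which vanish on $L_k$. Moreover, $\langle\nu_k',z_k\rangle\ge1-2r_k\ge1/2$. Let
$$A_k:=\{a\nu_k,\ a\nu_k':1/2\le a\le2\}.$$
Every $\xi\in A_k$ satisfies $\|\xi\|\le2$ and $\langle\xi,z_k\rangle\ge1/4$.

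Put $\rho_k:=24^{-k}$ and $\eta_k:=24^{-k^2}$, and define
$$f_k(x):=\eta_k\Big(\max_{\xi\in A_k}\langle\xi,x-\rho_kz_k\rangle+\frac{\rho_k}8\Big),\qquad f:=\max\{0,\sup_kf_k\}.$$
We have $f_k(x)\le\eta_k(2\|x\|-\rho_k/8)$. So $f$ is convex and Lipschitz, with $f(0)=0$.

Consider the segment $I_k:=\rho_kz_k+\{x\in L_k:\|x\|\le\rho_k/2\}$. On it, $f_k=\eta_k\rho_k/8$. Also $f_j\le0$ there for $j<k$, and $f_j\le3\eta_j\rho_k\le\eta_k\rho_k/8$ for $j>k$. Hence $f=f_k$ on $I_k$, and $\eta_kA_k\subset\partial f(x)$ for all $x\in I_k$.

Fix $s$, $t$ and $\alpha$, and put $\lambda_k:=(\eta_k/t)^{1/(s-1)}$. For large $k$ we have
$$4\lambda_k\le\rho_k/2,\qquad\|z_k'\|^{s-1}\in[1/2,2],\qquad\alpha_k\le\alpha.$$
The functionals $\eta_k\nu_k$ and $\eta_k\|z_k'\|^{s-1}\nu_k'$ belong to $\eta_kA_k$. They are subgradients of $\frac ts\|\cdot\|^s$ at $\lambda_kz_k$ and $\lambda_kz_k'$, respectively. Therefore
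$$\rho_kz_k\in P_t(\rho_kz_k+\lambda_kz_k),\qquad\rho_kz_k+\lambda_kx_k\in P_t(\rho_kz_k+\lambda_kw_k).$$
The two arguments tend to $0$ and are at distance $\lambda_kr_k$. The two values are at distance $\lambda_k\|x_k\|>K_k\lambda_k(\lambda_kr_k)^\alpha$. Finally, $K_k\lambda_k\to\infty$ because $\log(1/\lambda_k)=O(k^2)$. ■

Theorems 1 and 2 together give the announced bound.

**Corollary 3** *Let $X$ be infinite dimensional, with $q(X)/p(X)<1$. For every equivalent norm, the conclusion of Theorem 2 holds with $\alpha_0=q(X)/p(X)$.*

When statement (ii) of Corollary 2 holds, Proposition 4 shows that every exponent below $q(X)/p(X)$ is reached by a suitable norm.

For $X=\ell^p\oplus_2\ell^q$ with $1<q\le2\le p<\infty$, we have $p(X)=p$ and $q(X)=q$. The natural norm gives the exponent $q/p$, and no equivalent norm gives more. Letting $q$ decrease to $1$, we see that no exponent larger than $1/p$ is valid for all $p$-uniformly convex spaces, even if renorming is allowed.

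For a fixed norm, the exponent $1/p$ can be exactly optimal.

**Corollary 4** *For each $p\ge2$ there is a smooth, $p$-uniformly convex norm on $\mathbb R^3$ for which the conclusion of Theorem 2 holds with $\alpha_0=1/p$.*

*Proof.* Put
$$\theta(\tau):=\tau^2+\sum_{n\ge1}2^{-n}|\tau|^{1+1/n},\qquad G(y):=|y_1|^p+\theta(y_2)+y_3^2.$$
The function $G$ is even, convex and $C^1$, and $\Delta G(y,h)\ge c\|h\|^p$ on bounded sets. So the gauge of $\{G\le1\}$ is a smooth norm, and it is $p$-uniformly convex by Proposition 1.

At $z=(0,0,1)$, the inequalities (2) give $D(\pm\varepsilon,0,0)\le C\varepsilon^p$ and $D(0,\delta,0)\ge c\,\theta(\delta)$ for small $\varepsilon,\delta>0$. If $(P_\alpha)$ held, Proposition 3 would give $\theta(c\varepsilon^{1/\alpha})\le C\varepsilon^p$ for all small $\varepsilon$. This is false when $\alpha>1/p$. Now apply Theorem 2. ■

In Corollary 3 the function depends on the norm. For prox-regular functions on separable spaces, this dependence can be removed.

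**Theorem 3** *Let $X$ be separable and infinite dimensional. There is a Lipschitz function $f\ge0$, with $f(0)=0$, which satisfies (1) for $\varphi(\tau)=\tau^2$, all $x,y\in X$ and all $x^*\in\partial^Ff(x)$, and which has the following property. For every strictly convex equivalent norm and all $s>1$, $t>0$ and $\alpha\in(q(X)/p(X),1]$, the mapping $P_t$ is not $\alpha$-Hölder on any neighborhood of $0$.*

*Proof.* Choose unit vectors $u_n$ at mutual distances at least $1/2$, and a sequence $(e_n)$ dense in the unit sphere. For $j\ge1$, put $\lambda_j:=4^{-j}$ and
$$S_{j,n}:=\lambda_j\big(u_n+[-\tfrac1{20},\tfrac1{20}]e_n\big).$$
Take a nondecreasing function $\beta$ on $\mathbb R_+$, with Lipschitz derivative, such that $\beta(0)=0$, $\beta=\lambda_j^2$ on $[\lambda_j/2,3\lambda_j/2]$, and $\beta$ is constant on $[\lambda_1,\infty)$. Define
$$f(x):=\beta(\|x\|)-\sum_{j,n}\big(\lambda_j-20\,d(x,S_{j,n})\big)_+^2.$$

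The term of index $(j,n)$ is supported in $\lambda_j(u_n+\frac1{10}B_X)$. So near each $x\ne0$ at most one term is nonzero. It follows that $f$ is Lipschitz and nonnegative, and that it vanishes at $0$ and on all the segments. Furthermore,
$$f(x)\ge20\lambda_j\,d(x,S_{j,n})\quad\text{whenever }d(x,S_{j,n})\le\lambda_j/20.\tag{10}$$

Near each $x\ne0$, the function $f$ is a sum of at most two functions $\gamma\circ g$. Here $g$ is convex and $1$-Lipschitz, and $\gamma$ is nondecreasing with a $K$-Lipschitz derivative, for one constant $K$. On a line with unit speed parameter $\tau$, each function $\gamma\circ g+K\tau^2/2$ is convex. Thus $f+K\tau^2$ is locally convex on the line away from the origin of $X$. It is also convex across the origin, where $f$ is minimal. This proves (1).

Let $|\cdot|$ be a strictly convex equivalent norm, and let $\pi_n$ be the corresponding metric projection onto $\mathbb Re_n$. Suppose that $P_t$ is $\alpha$-Hölder on a set containing $2\lambda_jB_X$. We claim that, for some small $\mu>0$ independent of $n$,
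$$P_t(\lambda_ju_n+\mu w)=\{\lambda_ju_n+\mu\pi_n(w)\}\quad\text{whenever }|w|\le2.\tag{11}$$

Indeed, a point $x$ which is at least as good as $\lambda_ju_n$ in the minimization satisfies $|x-\lambda_ju_n|\le4\mu$, because $f\ge0=f(\lambda_ju_n)$. Replace $x$ by a $\|\cdot\|$-nearest point of $S_{j,n}$. By (10), this lowers $f$ by at least $20\lambda_jd(x,S_{j,n})$. It raises the penalty term by at most $C\mu^{s-1}d(x,S_{j,n})$. For small $\mu$ the minimization therefore reduces to $S_{j,n}$, where $f=0$. This proves (11).

By (11), the mappings $\pi_n$ are $\alpha$-Hölder on $\{|w|\le2\}$ with a common constant. By strict convexity, the nearest point on a line depends continuously on the direction of the line. Hence the same estimate holds for all lines through $0$, and $|\cdot|$ has property $(P_\alpha)$. Theorem 1 gives $\alpha\le q(X)/p(X)$. ■

In $L^q[0,1]$ with $1<q<2$, Proposition 4 applies to this function for the usual norm and $1<s\le2$. It gives the exponent $q/2$, and no strictly convex equivalent norm gives a larger one.
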